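\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of Bouligand stationarity for manifold constrained
steepest descent on closed sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MCSD--PGD method of Yang and Lai minimizes a smooth function over a closed
set by switching between steepest-descent steps in a prescribed norm and
projected gradient steps. Their main closed-set theorem states that its line
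searches terminate and that its accumulation points are Bouligand stationary.
We give a short, self-contained proof. One comparison inequality and one
first-order expansion, shared by both kinds of step, show that a single
iteration started near a nonstationary point brings the objective below its
value at that point. The argument uses no quadratic error bound and no earlier
result on projected gradient descent. It also removes the assumption that the
gradient is locally Lipschitz.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given a nonempty closed subset \(C\) of a Euclidean space \(\E\) and a smooth
function \(f:\E\to\mathbb R\), we are interested in the problem
\begin{equation}\label{eq:problem}
    \min_{x\in C} f(x).
\end{equation}
A feasible point is Bouligand stationary if no tangent direction decreases
\(f\) to first order. This property is delicate to establish for limits of
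iterates, because the tangent cone can change abruptly at a singular point of
\(C\). The usual stationarity measure may then vanish along a sequence whose
limit is not stationary \cite{LKB23}.

Projected gradient descent (PGD) avoids such limits. Olikier and Waldspurger
\cite{OW25} prove this for backtracking PGD with a continuous gradient. They
bound the angle between the projected step and the negative gradient, and
deduce that the Armijo test holds on an interval of step sizes
\cite[Propositions~5.2 and~5.3]{OW25}. Lapucci and Scuppa \cite{LS26} build on
the first of these propositions to incorporate momentum. For a Lipschitz or
locally Lipschitz gradient, one can instead use the descent lemma and show that
accumulation points are fixed points of a projected gradient step; see
\cite{Pau24}, \cite[Section~6]{OW25}, and, for proximal gradient methods,
\cite{KY26}.

Hybrid methods reserve PGD for points near singularities. Olikier, Gallivan,
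and Absil \cite{OGA26} proposed such a method for matrices of bounded rank.
Yang and Lai \cite{YL26} treat general closed sets: their MCSD--PGD takes
\emph{manifold constrained steepest descent} (MCSD) steps, given by a
\emph{linear minimization oracle} (LMO), on a region where \(C\) is smooth.
Their main closed-set result \cite[Theorem~4.9]{YL26} is that, for a locally
Lipschitz gradient, the method is well defined and accumulates only at
Bouligand stationary points. The proof obtains a uniform decrease for each
branch separately. The smooth branch requires a local lower bound on a
stationarity measure and a uniform quadratic model
\cite[Proposition~4.6 and Lemma~4.7]{YL26}. The PGD branch requires
\cite[Proposition~5.3]{OW25}, followed by a compactness argument with proximal
normals \cite[Lemma~4.8]{YL26}. (Their other theorem, a rate on manifolds
\cite[Theorem~4.4]{YL26}, comes from summing an assumed descent inequality, and
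we do not revisit it.)

\paragraph{Contributions}
We prove \cite[Theorem~4.9]{YL26} directly from the definitions, with a single
argument for both branches. LMO steps and projected steps satisfy the same
comparison inequality (Lemma~\ref{lem:trial}). Applying it along a tangent
sequence at a nonstationary point \(\bar x\) shows that any iteration started
near \(\bar x\) ends below the level \(f(\bar x)\) (Lemma~\ref{lem:escape}).
Termination of the line searches and stationarity of accumulation points both
follow at once (Theorem~\ref{thm:main}). Since only first derivatives appear,
the hypotheses become weaker: the gradient need only be continuous, and the
local manifolds and return maps need only be \(C^1\), rather than \(C^3\) and
\(C^2\). Remark~\ref{rem:relation} identifies the ideas taken from earlier
work.

\section{Preliminaries}\label{sec:prelim}

We collect here the definitions needed to state the method and the theorem,
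keeping the notation of \cite{YL26}.

\paragraph{Notation}
The inner product of \(\E\) is \(\ip{\cdot}{\cdot}\), and \(\|\cdot\|_\E\) is
the associated norm. For a nonempty closed set \(A\subset\E\), the set
\(P_A(x)\) of points of \(A\) nearest to \(x\) in \(\|\cdot\|_\E\) is nonempty.
If \(A\) is a linear subspace, \(P_A\) denotes the orthogonal projector. The
symbols \(O(\cdot)\) and \(o(\cdot)\) refer to \(k\to\infty\); their meaning
does not depend on the choice of norm on \(\E\).

\subsection{Linear minimization oracles}

Fix an arbitrary norm \(\|\cdot\|\) on \(\E\). For \(g\in\E\), put
\[
    \|g\|_*:=\max_{\|s\|\le1}\ip{g}{s},
    \qquad
    \mathrm{LMO}(g):=\operatorname*{argmin}_{\|s\|\le1}\ip{g}{s}.
\]
If \(s\in\mathrm{LMO}(g)\) and \(\alpha>0\), then \(\alpha s\) minimizes
\(\ip{g}{\cdot}\) over the ball \(\{d:\|d\|\le\alpha\}\), with value
\(-\alpha\|g\|_*\).

\subsection{Variational analysis}

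The following assumption is in force throughout. It holds for every \(C^1\)
objective on a nonempty closed set.

\begin{assumption}[Continuous gradient]\label{ass:f}
The set \(C\subset\E\) is nonempty and closed, \(f:\E\to\mathbb R\) is
differentiable at every point of \(C\), and \(\nabla f:C\to\E\) is continuous.
\end{assumption}

The \emph{tangent cone} \(T_C(x)\) at \(x\in C\) consists of all limits of
sequences \((z_k-x)/\tau_k\) with \(z_k\in C\) and \(\tau_k\downarrow0\). The
set of \emph{Bouligand stationary} (B-stationary) points of \eqref{eq:problem}
is
\[
    S_B:=\{x\in C:\ip{\nabla f(x)}{v}\ge0\text{ for all }v\in T_C(x)\}.
\]
Equivalently, \(x\in S_B\) when \(-\nabla f(x)\) lies in the regular normal
cone, which is the polar of \(T_C(x)\).

We use two textbook facts about a \(C^1\) embedded manifold
\(\mathcal M\subset\E\). If \(C\) coincides with \(\mathcal M\) near
\(x\in C\), then \(T_C(x)\) is the tangent space \(T_x\mathcal M\)
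\cite[Example~6.8]{RW98}. Also, since \(\mathcal M\) is locally a graph, a
\(C^1\) map from an open subset of \(\mathcal M\times\E\) to \(\E\) extends
locally to a \(C^1\) map on an open subset of \(\E\times\E\).

\section{Algorithm}\label{sec:algorithm}

Subsection~\ref{subsec:hybrid} recalls MCSD--PGD, and
Subsection~\ref{subsec:common} writes its two line searches in one form.

\subsection{The hybrid method of Yang and Lai}\label{subsec:hybrid}

Smooth steps are taken on a region of the following kind.

\begin{definition}[Safe region with return maps]\label{def:safe}
Let \(\Omega\subset C\) be closed and, for each \(x\in\Omega\), let
\(\mathcal R_x\) map an open neighborhood of \(0\in\E\) into \(C\). The pair
\((\Omega,\mathcal R)\) is a \emph{safe region with return maps} if every
\(\bar x\in\Omega\) has an open neighborhood \(U\subset\E\) with two
properties:
\begin{enumerate}
    \item \(C\cap U=\mathcal M\cap U\) for a \(C^1\) embedded manifold
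    \(\mathcal M\subset\E\);
    \item there is an \(\mathcal M\)-valued \(C^1\) map \(R\), defined on an
    open subset of \(\mathcal M\times\E\) containing
    \((\Omega\cap U)\times\{0\}\), such that for every \(x\in\Omega\cap U\)
    the map \(R(x,\cdot)\) is a restriction of \(\mathcal R_x\) and
    \[
        R(x,0)=x,\qquad D_uR(x,0)=P_{T_x\mathcal M}.
    \]
\end{enumerate}
\end{definition}

Here \(D_u\) is the derivative in the second argument. Requiring
\(\mathcal M\) to be \(C^3\) and \(R\) to be \(C^2\) gives
\cite[Definitions~3.5 and~3.6]{YL26}, so every safe region of that paper is
covered. Algorithm~\ref{alg:hybrid} restates \cite[Algorithm~3]{YL26}.

\begin{algorithm}[H]
\caption{MCSD--PGD \cite{YL26}}
\label{alg:hybrid}
\begin{algorithmic}[1]
\REQUIRE \(x_0\in C\); \((\Omega,\mathcal R)\) as in
Definition~\ref{def:safe}; \(\bar\alpha_M,\bar\alpha_P>0\);
\(\beta_M,\beta_P,c_M,c_P\in(0,1)\).
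\FOR{\(t=0,1,2,\ldots\)}
    \IF{\(x_t\in S_B\)}
        \STATE \textbf{return} \(x_t\).
    \ELSIF{\(x_t\in\Omega\)}
        \STATE Let \(g_t=P_{T_C(x_t)}\nabla f(x_t)\) and pick
        \(s_t\in\mathrm{LMO}(g_t)\).
        \STATE Try \(\alpha=\bar\alpha_M\beta_M^j\) for \(j=0,1,\ldots\) until
        \(x_{t+1}=\mathcal R_{x_t}(\alpha s_t)\) is defined and
        \[ f(x_{t+1})\le f(x_t)-c_M\alpha\|g_t\|_*. \]
    \ELSE
        \STATE Try \(\alpha=\bar\alpha_P\beta_P^j\) for \(j=0,1,\ldots\) until
        a point \(x_{t+1}\in P_C(x_t-\alpha\nabla f(x_t))\) satisfies
        \[ f(x_{t+1})\le f(x_t)+c_P\ip{\nabla f(x_t)}{x_{t+1}-x_t}. \]
    \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{A common form for the two branches}\label{subsec:common}

For \(x\in C\setminus\Omega\), set \(\mathcal R_x(u):=x+u\). To each
\(x\in C\) we attach a gradient \(g(x)\), \emph{trial vectors} \(u\) with step
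size \(\alpha>0\), and parameters \((\bar\alpha,\beta,c)\), as follows:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccc}
    & g(x) & \text{trial vectors} & (\bar\alpha,\beta,c)\\ \hline
    x\in\Omega & P_{T_C(x)}\nabla f(x)
        & u\in\alpha\,\mathrm{LMO}(g(x)) & (\bar\alpha_M,\beta_M,c_M)\\
    x\notin\Omega & \nabla f(x)
        & \quad x+u\in P_C(x-\alpha g(x))\quad & (\bar\alpha_P,\beta_P,c_P)
\end{array}
\]
Both tests in Algorithm~\ref{alg:hybrid} now say that \(\mathcal R_x(u)\) is
defined and
\begin{equation}\label{eq:armijo}
    f(\mathcal R_x(u))\le f(x)+c\,\ip{g(x)}{u}.
\end{equation}
By a \emph{line search at \(x\)} we mean any selection of one trial vector for
each step size in the grid
\(\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\ldots\). It \emph{terminates}
if one of them passes \eqref{eq:armijo}. Its \emph{output} is then
\(x^+:=\mathcal R_x(u)\in C\), where \(u\) is the first to pass. Because the
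selection is arbitrary, every way of choosing among LMO outputs or projections
in Algorithm~\ref{alg:hybrid} is included.

\section{Convergence analysis}\label{sec:convergence}

This section contains the whole proof. We first record the two properties of
trial vectors that it uses.

\begin{lemma}[Size and comparison]\label{lem:trial}
Let \(u\) be a trial vector at \(x\in C\) with step size \(\alpha\). Then
\(\|u\|\le\alpha\) if \(x\in\Omega\), and
\(\|u\|_\E\le2\alpha\|g(x)\|_\E\) otherwise. In both cases,
\begin{equation}\label{eq:comparison}
    \ip{g(x)}{u}\le\ip{g(x)}{d}+\frac{\|d\|_\E^2}{2\alpha}
    \qquad\text{whenever }x+d\in C\text{ and }\|d\|\le\alpha.
\end{equation}
\end{lemma}

\begin{proof}
If \(x\in\Omega\), then \(u\) minimizes \(\ip{g(x)}{\cdot}\) over
\(\{d:\|d\|\le\alpha\}\), which gives both claims. Otherwise,
\(\|u+\alpha g(x)\|_\E\le\|d+\alpha g(x)\|_\E\) whenever \(x+d\in C\). Taking
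\(d=0\) gives the size bound. Squaring and discarding \(\|u\|_\E^2\) gives
\eqref{eq:comparison}.
\end{proof}

A descent direction at \(\bar x\) need not be tangent to \(C\) at nearby
points. However, the feasible points that define it are admissible competitors
in \eqref{eq:comparison} from any point sufficiently close to \(\bar x\). This
leads to the key lemma.

\begin{lemma}[One-step escape]\label{lem:escape}
Let \(\bar x\in C\setminus S_B\). For all \(x\in C\) sufficiently close to
\(\bar x\), every line search at \(x\) terminates, and its output satisfies
\(f(x^+)<f(\bar x)\).
\end{lemma}

\begin{proof}
\emph{Step 1: Choice of scale.}
Take \(v\in T_C(\bar x)\) with \(\ip{\nabla f(\bar x)}{v}<0\). After
multiplying \(v\) by a small positive number, we have, for some \(\kappa>0\),
\begin{equation}\label{eq:v}
    \|v\|<1,\qquad \ip{\nabla f(\bar x)}{v}+\tfrac12\|v\|_\E^2<-\kappa .
\end{equation}
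Choose \(z_k\in C\) and \(\tau_k\downarrow0\) with
\((z_k-\bar x)/\tau_k\to v\). If the lemma is false, then for each \(k\) its
conclusion fails for some line search at a point \(y_k\in C\) with
\(\|y_k-\bar x\|\le\tau_k^2\). In particular,
\[
    v_k:=\frac{z_k-y_k}{\tau_k}\to v,
    \qquad
    f(y_k)=f(\bar x)+o(\tau_k).
\]

\emph{Step 2: First-order expansion.}
Passing to a subsequence, we may assume that either no \(y_k\) lies in
\(\Omega\) or all of them do, so that \((\bar\alpha,\beta,c)\) is independent
of \(k\). In the first case, let \(R(x,u):=x+u\). In the second,
\(\bar x\in\Omega\) because \(\Omega\) is closed, and we let \(R\) be the map of
Definition~\ref{def:safe} at \(\bar x\). Either way, \(R\) is \(C^1\) near
\((\bar x,0)\), and \(\mathcal R_{y_k}(u)\) is defined and equal to
\(R(y_k,u)\) whenever \((y_k,u)\) is close to \((\bar x,0)\). Moreover,
\(P:=D_uR(\bar x,0)\) is the orthogonal projector onto \(\E\) or onto
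\(T_C(\bar x)\), so \(Pv=v\). Since
\(g(y_k)=D_uR(y_k,0)\nabla f(y_k)\) for large \(k\), we obtain
\begin{equation}\label{eq:limit}
    g(y_k)\to P\nabla f(\bar x),
    \qquad
    \ip{g(y_k)}{v_k}\to\ip{\nabla f(\bar x)}{v}.
\end{equation}
For any sequence \(u_k=O(\tau_k)\), differentiability of \(f\circ R\) at
\((\bar x,0)\) and \(y_k-\bar x=o(\tau_k)\) therefore give
\begin{equation}\label{eq:expansion}
    f(\mathcal R_{y_k}(u_k))
    =f(\bar x)+\ip{P\nabla f(\bar x)}{u_k}+o(\tau_k)
    =f(y_k)+\ip{g(y_k)}{u_k}+o(\tau_k).
\end{equation}

\emph{Step 3: Contradiction.}
Let \(k\) be large. The vector \(d=\tau_kv_k\) satisfies \(y_k+d=z_k\in C\) and
\(\|d\|\le\tau_k\). By \eqref{eq:comparison}, \eqref{eq:v}, and
\eqref{eq:limit}, every trial vector \(u\) at \(y_k\) with step size at least
\(\tau_k\) satisfies
\begin{equation}\label{eq:predicted}
    \ip{g(y_k)}{u}
    \le\tau_k\Bigl(\ip{g(y_k)}{v_k}+\tfrac12\|v_k\|_\E^2\Bigr)
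    \le-\kappa\tau_k .
\end{equation}
As \(\tau_k\le\bar\alpha\), the grid has a point in \([\tau_k,\tau_k/\beta)\).
Let \(u_k\) be the trial vector selected for it. Lemma~\ref{lem:trial} gives
\(u_k=O(\tau_k)\), so \eqref{eq:expansion} and \eqref{eq:predicted} yield
\[
    f(\mathcal R_{y_k}(u_k))-f(y_k)-c\,\ip{g(y_k)}{u_k}
    \le-(1-c)\kappa\tau_k+o(\tau_k)<0 .
\]
Thus \(u_k\) passes \eqref{eq:armijo}, and the line search at \(y_k\)
terminates with a step size of at least \(\tau_k\). Applying \eqref{eq:armijo}
and \eqref{eq:predicted} to the accepted vector gives
\[
    f(y_k^+)\le f(y_k)-c\kappa\tau_k
    =f(\bar x)-c\kappa\tau_k+o(\tau_k)<f(\bar x).
\]
This contradicts the choice of the line search at \(y_k\).
\end{proof}

We can now prove \cite[Theorem~4.9]{YL26}, under the weaker hypotheses stated
above.

\begin{theorem}[Termination and B-stationarity]\label{thm:main}
Let Assumption~\ref{ass:f} hold, let \((\Omega,\mathcal R)\) be a safe region
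with return maps, and run Algorithm~\ref{alg:hybrid} from any \(x_0\in C\).
Each line search that it performs ends after finitely many trials with a point
of \(C\). Hence the algorithm either stops at a point of \(S_B\) or produces an
infinite sequence in \(C\). In the latter case, all accumulation points of the
sequence lie in \(S_B\).
\end{theorem}

\begin{proof}
A line search is performed only when \(x_t\notin S_B\), and then it terminates
by Lemma~\ref{lem:escape} with \(\bar x=x=x_t\). Its output lies in \(C\) by
construction. The algorithm stops only when \(x_t\in S_B\).

Suppose that the sequence is infinite and has an accumulation point \(\bar x\),
which lies in the closed set \(C\). By \eqref{eq:armijo} and
\eqref{eq:comparison} with \(d=0\), the values \(f(x_t)\) are nonincreasing.
Since \(f\) is continuous at \(\bar x\), it follows that
\(f(x_t)\ge f(\bar x)\) for all \(t\). If \(\bar x\notin S_B\), then
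Lemma~\ref{lem:escape}, applied to an iterate \(x_t\) close to \(\bar x\),
would give \(f(x_{t+1})<f(\bar x)\). Therefore \(\bar x\in S_B\).
\end{proof}

\begin{remark}[Relation to earlier proofs]\label{rem:relation}
Choosing a step size from a tangent sequence at \(\bar x\), and only then
shrinking the neighborhood so that a first-order expansion suffices, is the
idea of Olikier and Waldspurger \cite[Section~5.1]{OW25}. The size bound for
projected steps is in \cite[Proposition~2.1]{OW25}. Testing a projection
against a feasible competitor is standard (see, e.g.,
\cite[Section~3.2]{Pau24}), as is the Armijo test along a retraction
\cite[Section~4.2]{AMS08}. Deducing stationarity from a descent property near
each nonstationary point is classical \cite{Pol71} and also underlies
\cite{OGA26,YL26}.

The simplification comes from \eqref{eq:predicted}. This bound holds in both
branches and for all step sizes above \(\tau_k\), so it proves both that some
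trial passes and that the accepted trial makes enough progress. It takes the
place of the angle estimate in \cite{OW25}, and of the quadratic model and the
lower bound on displacements in \cite{YL26}. The descent-lemma route mentioned
in Section~\ref{sec:intro} would also avoid the angle estimate. However, it
needs a Lipschitz constant and a limit argument for the projection, and it
leaves the smooth branch to a separate analysis.
\end{remark}

\begin{remark}[Variable initial steps and PGD]\label{rem:pgd}
The initial step size enters the proof only through the inequality
\(\tau_k\le\bar\alpha\). It may therefore vary between line searches, provided
that it stays above a positive constant. Taking \(\Omega=\emptyset\) then
recovers the B-stationarity assertion of \cite[Theorem~1.2]{OW25} for monotone
PGD.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The closed-set guarantee for MCSD--PGD follows from one local fact: an
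iteration started near a nonstationary point falls below the objective value
at that point. Its proof needs only first-order regularity and applies to LMO
steps and projected steps alike.

Two questions are not addressed here. First, like the original theorem, the
argument gives no rate, since a tangent sequence at a singular point comes with
no quantitative control. Second, some experiments in \cite[Section~6]{YL26} use
an initial step size that shrinks with \(\|g_t\|_*\) and depends on earlier
accepted steps. That rule need not satisfy the lower bound of
Remark~\ref{rem:pgd}, and covering it would require an additional argument.

\end{document}
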